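# ONE VERIFIER FOR EVERY DEPTH: LIMITS OF SEQUENCE-LEVEL VERIFICATION WITH I.I.D. DRAFTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequence-level verifiers for multi-draft speculative decoding are compared with ceilings that bound acceptance at each depth separately. With one draft, a single verifier attains the best such bound at all depths. We show that this fails with $K\ge2$ i.i.d. drafts, and we quantify the loss within one iteration. The best fraction of the ceiling that can be guaranteed for all $K$ lies between $4/5$ and $2\sqrt2-2\approx0.828$. For accurate drafts we obtain sharp laws. If $\delta_i$ is the least possible rejection probability at depth $i$, one verifier rejects with probability at most $\sqrt{2(1-1/K)\delta_i}+\delta_i/2$ at every depth. Among guarantees that vanish at $\delta_i=0$, the leading constant is optimal, and it exactly doubles if the target distribution may not be modified after the correction token. When the $\delta_i$ average at most a small $\eta$, the worst-case optimal fraction of rejected tokens is $\Theta(\eta^{2/3})$. Our verifiers use full knowledge of both sequence distributions. Our lower bounds apply to verifiers with the same knowledge and need only a binary vocabulary.

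## 1 INTRODUCTION

Autoregressive generation spends one serial model call on each token. Speculative decoding reduces this cost by having the target model check tokens proposed by a cheaper drafter, while preserving the output distribution (Leviathan et al., 2023; Chen et al., 2023). More tokens can be accepted by sampling several drafts (Sun et al., 2023) or by verifying a whole sequence jointly (Sun et al., 2024).

MDSeq (Anonymous, 2027) combines these two ideas. For $K$ independent drafts of length $L$ from $p$, a target $q$, and acceptance length $\tau$, that paper proves

$$\mathbb E[\tau]\le\sum_{i=1}^L\sum_{x^i}\min\{1-(1-p(x^i))^K,\ q(x^i)\}. \tag{1}$$

Its verifier is tuned to the first token. Under an assumption that this tuning also suits later depths, it attains a fraction $1-(1-1/K)^K\ge1-1/e$ of (1).

The natural way to improve this analysis is to replace each term of (1) by the exact optimum at that depth, and then to seek a verifier that meets all the terms together. With one draft this succeeds without loss. With several drafts, different depths may favor different drafts, although only one draft can be followed. We measure the cost of this conflict.

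Our results concern one iteration, and our verifiers may use all of $p$ and $q$. The contributions are as follows.

- **The limit of depth-by-depth analysis.** Some verifier always attains $4/5$ of the optimum at every depth simultaneously. No constant above $2\sqrt2-2$ holds for all $K$, even for the expected length of two-token drafts (Theorem 1). We do not close the gap between these constants.
- **A sharp square-root law.** We construct a verifier whose rejection probability at each depth is at most $\sqrt{2(1-1/K)\delta_i}+\delta_i/2$. Among guarantees that vanish at zero, the leading constant is optimal for every $K\ge2$. Forbidding distribution modification doubles it (Theorems 2 and 3).
- **A two-thirds law for acceptance length.** If the ceiling is at least $(1-\eta)L$, some verifier achieves $(1-2\eta^{2/3})L$. For every $K\ge2$ and $\eta\le10^{-3}$, there are such instances on which no verifier exceeds $(1-\frac12\eta^{2/3})L$ (Theorem 4).

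## 2 PRELIMINARY

We use three known results. The vocabulary $\mathcal V$ is finite, and $x^i$ denotes the length-$i$ prefix of $x$.

### 2.1 MULTI-DRAFT VERIFICATION AT ONE DEPTH

**Fact 1** (Hu et al., 2025). Let $p,r$ be laws on a finite set. Over all couplings of i.i.d. $X_1,\dots,X_K\sim p$ with $\tilde X\sim r$,

$$\min P(\tilde X\notin\{X_1,\dots,X_K\})=\max_T\,[p(T)^K-r(T)].$$

This is the max-flow min-cut theorem for the graph that joins each draft tuple to its members.

### 2.2 SEQUENCE-LEVEL VERIFICATION OF ONE DRAFT

Let $r,q$ be laws on $\mathcal V^L$.

**Fact 2** (Völlering, 2016; greedy block verification in Sun et al., 2024). There is a coupling of $\tilde X\sim r$ and $Y\sim q$ such that, for all $i$,

$$P(\tilde X^i=Y^i)=\sum_{x^i}\min\{r(x^i),q(x^i)\}.$$

**Fact 3** (Sun et al., 2024; see also Thomas et al., 2026). Block verification accepts a prefix of length $\tau$ from $\tilde X\sim r$, adds one correction token, and continues with the unchanged target conditionals. The completed output $Y$ has law $q$, and

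$$P(\tau\ge i\mid Y)=\min_{0\le j\le i}\frac{r(Y^j)}{q(Y^j)}.$$

## 3 PROBLEM FORMULATION FOR VERIFICATION AT EVERY DEPTH

Fix $K\ge2$ and laws $p,q$ on $\mathcal V^L$. We omit the context and the bonus token at position $L+1$, which can always be drawn from the target.

**Definition 1** (Verifier). *A verifier is a joint law of $(X_1,\dots,X_K,Y,\tau)$ in which the drafts $X_k$ are i.i.d. from $p$, the output $Y$ has law $q$, and $Y^\tau=X_k^\tau$ for some $k$. Its rejection probability at depth $i$ is $\varepsilon_i=P(\tau<i)$.*

This is the validity condition used to prove (1). It allows the tokens after the correction token to follow modified conditionals, as they do in MDSeq.

**Definition 2** (Modification-free verifier). *A verifier is modification-free if, given $\tau=j<L$ and $Y^{j+1}$, the rest of $Y$ has law $q(\cdot\mid Y^{j+1})$.*

For such a verifier, Bayes' rule shows that $P(\tau=j\mid Y)$ depends only on $Y^{j+1}$. Hence

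$$P(\tau\ge i\mid Y)\ \text{ depends only on }Y^i. \tag{2}$$

**Definition 3** (Depth-wise optimum). *Let*

$$\delta_i=\max_{T\subseteq\mathcal V^i}[p(T)^K-q(T)],\qquad \alpha_i=1-\delta_i.$$

By Fact 1, $\alpha_i$ is the largest value of $P(\tau\ge i)$ over all verifiers. Thus $\sum_i\alpha_i$ is the smallest ceiling on $\mathbb E[\tau]$ that can be obtained by bounding each depth separately.

Accepting a prefix in a set $S$ requires both the output and some draft to lie in $S$. Therefore every partition $\mathcal S$ of $\mathcal V^i$ satisfies

$$\alpha_i\le\sum_{S\in\mathcal S}\min\{q(S),\,1-(1-p(S))^K\}. \tag{3}$$

The partition into singletons gives (1).

**Theorem 1** (Attainable fraction of the ceiling).

*(a) For all $K,L,p,q$, some verifier satisfies $P(\tau\ge i)\ge\frac45\alpha_i$ for every $i$.*

*(b) For each $K\ge2$, there is a binary instance with $L=2$ on which every verifier has $\mathbb E[\tau]\le\theta_K(\alpha_1+\alpha_2)$, where $\theta_K<1$ and $\theta_K\to2\sqrt2-2$ as $K\to\infty$.*

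Appendix A gives the example, and Appendix B proves (a).

For comparison, let $p$ be uniform on $nK$ tokens and let $q$ be uniform on $n$ of them, with $L=1$. As $n\to\infty$, the right side of (1) tends to $1$, while $\alpha_1=1-(1-1/K)^K$. So MDSeq's constant cannot be improved against (1). Theorem 1 shows that sharpening the ceiling raises the best uniform constant from about $0.632$ to at least $0.8$, and that no depth-by-depth sharpening reaches $0.829$.

## 4 METHODOLOGY

A constant-factor guarantee says little when almost every token could be accepted. In this section we construct a verifier for that regime and state its guarantees.

### 4.1 BARRIER VERIFICATION

Assume for the construction that $p$ and $q$ have full support. For $X\sim p$, the likelihood ratios $M_i=q(X^i)/p(X^i)$ form a martingale, with values in some interval $[0,H]$.

For a bounded random variable $W$, define its potential by $\Pi_W(z)=\mathbb E(z-W)_+$. Let $U$ be uniform on $[0,1]$ and put

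$$Z=KU^{K-1}.$$

This is the likelihood ratio created by selecting the largest of $K$ uniform samples. Its potential $\Pi_Z(z)=\max_{0\le u\le1}(zu-u^K)$ is continuously differentiable, and $u^K=\sup_z[zu-\Pi_Z(z)]$. Since $\Pi_{M_i}(z)=\max_{T\subseteq\mathcal V^i}[zp(T)-q(T)]$, we obtain

$$\delta_i=\sup_z\,[\Pi_{M_i}(z)-\Pi_Z(z)]. \tag{4}$$

Thus $\Pi_Z$ acts as a budget for how far selection can spread the likelihood ratio. Algorithm 1 follows $M_i$ and freezes it at values where this budget, enlarged by a slack $d$, is exhausted. The idea comes from Root's (1969) solution of the Skorokhod embedding problem.

**Algorithm 1** Barrier Verification

**Require:** $p$, $q$, a slack $d\ge0$, and drafts $X_1,\dots,X_K$.

1. Consider an auxiliary sample $X\sim p$. Set $G_0=1$ and call the sample *live*.
2. For $i=1,\dots,L$:
   - A frozen sample keeps $G_i=G_{i-1}$.
   - A live sample draws $G_i\in[0,H]$ from a kernel depending on $X^i$, using fresh randomness. Choose the kernel to maximize $\mathbb E[G_i^2]$ subject to
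     $$\text{(i)}\ \ \mathbb E[M_i\mid X^{i-1},G_i,\text{live before step }i]=G_i,\qquad\text{(ii)}\ \ \Pi_{G_i}\le\Pi_Z+d.$$
   - Put $B_i=\{z:\Pi_{G_i}(z)=\Pi_Z(z)+d\}$. Freeze the sample if $G_i\in B_i$.
3. Define the law $r(x)=p(x)\,\mathbb E[G_L\mid X=x]$.
4. Given the drafts, draw $\tilde X\sim r$ using Fact 1.
5. Verify $\tilde X$ against $q$ using Fact 2 or Fact 3, obtaining $(Y,\tau)$. If $\tilde X$ is not one of the drafts, set $\tau=0$.

Steps 1–3 depend only on the distributions. We make no claim that they can be carried out efficiently for language models.

### 4.2 THEORETICAL ANALYSIS

Write $c_K=\sqrt{2(1-1/K)}$.

**Theorem 2** (Simultaneous guarantees). *Let $K\ge2$, and let $L,p,q$ be arbitrary.*

*(a) For every $d\ge0$, some verifier satisfies, for all $i$,*

$$\varepsilon_i\le d+c_K\sqrt{(\delta_i-d)_+}+\tfrac12(\delta_i-d)_+.$$

*(b) Some modification-free verifier satisfies, for all $i$,*

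$$\varepsilon_i\le2c_K\sqrt{\delta_i}+\delta_i\ln(1+\delta_i^{-1/2}),$$

*where the right side is $0$ when $\delta_i=0$.*

The proof is in Appendix C.

**Remark 1** (Comparison with prior work). Let $K=2$, let $p$ generate fair bits, and let $q$ be the law of the lexicographically larger draft. Every $\delta_i$ is zero, so Theorem 2 gives full acceptance. MDSeq's scaling factor here is $\rho^*=(3+\sqrt5)/4$, and its rejection probability tends to $\mathbb E(Z-\rho^*)_+\approx0.119$ with depth. The bound of Lin et al. (2026) for conditionally independent couplings forces a limiting rejection probability of at least $\mathbb E[Z(1-1/Z)_+^2]\approx0.097$.

**Remark 2** (What the guarantees require). MDSeq reads probabilities only along the drafts, whereas our verifiers do not have this restriction. Appendix F shows that, already for $K=2$, no such on-path rule can attain Theorem 2(a) with $d=0$ on all instances. It also shows that Theorem 1(a) requires distribution modification.

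## 5 HARD INSTANCES

In place of experiments, we test the guarantees against explicit instances. In all of them the drafter flips fair coins. At first the target follows the largest of the $K$ drafts, which uses up all the freedom of selection. It then adds a small perturbation. A verifier concerned only with the final depth can absorb most of the perturbation by reordering nearly tied drafts. A verifier that is perfect at the earlier depths cannot reorder them.

**Theorem 3** (The square-root constants are optimal). *Fix $K\ge2$.*

*(a) For each $0<\delta\le1/2$, there is a binary instance with $\delta_{L-1}=0$ and $\delta_L\le\delta$ on which every verifier satisfies*

$$\varepsilon_L+\sqrt{2\varepsilon_{L-1}}\ge c_K\sqrt\delta-\delta.$$

*(b) Let $c<2c_K$. For all sufficiently small $\delta>0$, there are a binary instance and a depth $m<L$ such that $\delta_m=0$, $\delta_L\le\delta$, and every modification-free verifier with $\varepsilon_m=0$ has $\varepsilon_L\ge c\sqrt\delta$.*

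Consider guarantees of the form $\varepsilon_i\le\omega(\delta_i)$, with $\omega$ nondecreasing and $\omega(0)=0$. By Theorems 2 and 3, the best one is $c_K\sqrt\delta+O(\delta)$. Without distribution modification it is $(2+o(1))c_K\sqrt\delta$.

A verifier that maximizes expected length may give up some early acceptance to gain later. This changes the exponent, but a polynomial loss remains.

**Theorem 4** (Two-thirds law). *Fix $K\ge2$ and $\eta>0$.*

*(a) Whenever $\sum_i\alpha_i\ge(1-\eta)L$, some verifier has $\mathbb E[\tau]\ge(1-2\eta^{2/3})L$.*

*(b) If $\eta\le10^{-3}$, there is a binary instance with $\sum_i\alpha_i\ge(1-\eta)L$ on which every verifier has $\mathbb E[\tau]\le(1-\frac12\eta^{2/3})L$.*

Appendix D proves Theorems 3(a) and 4. Appendix E proves Theorem 3(b).

## 6 RELATED WORK

**Multi-draft verification.** Sun et al. (2023) formulate the one-token problem as optimal transport. Khisti et al. (2025) decompose its solution into selection followed by single-draft verification, and Hu et al. (2025) give the subset formula for its value. These results determine each $\alpha_i$ separately.

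**Sequence-level verification.** Sun et al. (2024) give the optimal single-draft verifiers with and without distribution modification. Lin et al. (2026) bound acceptance within the class of conditionally independent couplings. Weng et al. (2026) compare their tree verifier with a joint transport optimum on a small example. Closest to our setting, Thomas et al. (2026) characterize modification-free multi-draft verification by a linear program and reduce it to path selection followed by block verification. We use the same two-stage structure. To our knowledge, none of these works bounds the worst-case gap between the joint optimum and the depth-wise optima.

**Martingales and couplings.** Völlering (2016) proves that two processes can be coupled optimally at all times. Theorem 1(b) shows that this does not extend to a process and a list. Our construction adapts Root's barrier, using potentials as in Chacon & Walsh (1976). Its analysis is related to the problem of maximizing the mean absolute displacement of a martingale (Hobson & Neuberger, 2012). It uses the standard Cauchy–Schwarz proof of a Pinsker-type inequality (see Gilardoni, 2010, for such inequalities). The factor two comes from the maximal inequality of Dubins & Schwarz (1988), whose extremal example we also adapt.

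## 7 CONCLUSION

With several i.i.d. drafts, the depths of one iteration compete for a single selection. The competition costs at most one fifth of the depth-wise ceiling, and it can cost more than $17\%$. For accurate drafts, it produces a square-root law at individual depths and a two-thirds law for expected length. Whether $2\sqrt2-2$ is the exact uniform constant remains open.

## A A TOY EXAMPLE: PROOF OF THEOREM 1(b)

**Setup.** Let $b=\sqrt2-1$ and $a=1-b$, and use the following laws.

| $x$ | $00$ | $01$ | $10$ | $11$ |
|---|---|---|---|---|
| $p(x)$ | $1-b^{1/K}$ | $0$ | $a^{1/K}+b^{1/K}-1$ | $1-a^{1/K}$ |
| $q(x)$ | $0$ | $a$ | $0$ | $b$ |

Note that $p(10)>0$ because $K\ge2$.

**Each depth alone.** We have $p(1)^K=b$ and $p(0)^K\le a$, so $\alpha_1=1$. At depth two only $11$ can be accepted. It appears among the drafts with probability $1-a=b$, so $\alpha_2=b$.

**Both depths together.** If $Y=01$, then $\tau\le1$, and equality requires a draft $00$. If $Y=11$, then $\tau=2$ requires a draft $11$. Hence

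$$\tau\le\mathbf 1\{Y=11\}+\mathbf 1\{\text{some draft differs from }10\}.$$

Taking expectations gives $\mathbb E[\tau]\le1+b-p(10)^K$. We may therefore take $\theta_K=1-p(10)^K/(1+b)$. Since $p(10)^K\to ab$,

$$\theta_K\to\frac{1+b^2}{1+b}=2\sqrt2-2.$$

For example, $\theta_2\approx0.882$ and $\theta_5\approx0.846$. □

## B PROOF OF THEOREM 1(a)

**Step 1: Duality.** Let $\mathcal R$ be the compact convex set of laws of one draft selected from $X_1,\dots,X_K$ by a randomized rule. For every function $A$ on $\mathcal V^L$, we have $\max_{r\in\mathcal R}\mathbb E_rA=\mathbb E\max_kA(X_k)$. Define the concave functions

$$F_i(r)=\sum_{x^i}\min\{r(x^i),q(x^i)\}=\min_{a_i:\mathcal V^i\to[0,1]}\big[\mathbb E_ra_i+\mathbb E_q(1-a_i)\big].$$

By Fact 2, it suffices to find $r\in\mathcal R$ with $F_i(r)\ge\frac45\alpha_i$ for all $i$. By the minimax theorem, it is enough to show that $\max_r\sum_iw_iF_i(r)\ge\frac45\sum_iw_i\alpha_i$ for every probability vector $w$.

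A second application of minimax exchanges $r$ and $(a_i)$. It remains to prove, for arbitrary $(a_i)$, that

$$\sum_iw_i\alpha_i\le\frac54\Big(\mathbb E_qN+\mathbb E\max_kA(X_k)\Big),\qquad A(x)=\sum_iw_ia_i(x^i),\quad N=1-A. \tag{5}$$

**Step 2: Marked times.** Divide $[0,1)$ into consecutive intervals $I_i$ of lengths $w_i$. Call a sequence $x$ *marked* during the first $w_ia_i(x^i)$ units of $I_i$. Let $S_t$ be the set of sequences marked at time $t$, and let $A_t(x)$ be the marked time of $x$ before $t$.

For $t\in I_i$, both membership in $S_t$ and the value of $A_t$ depend only on $x^i$. Also $A_t\le t\le A_t+N$. As $t$ runs through the marked times of $x$, the value $A_t(x)$ runs through $[0,A(x))$ at unit speed.

Put

$$\nu(s)=-K\ln(1-s),\qquad\pi(u)=p(A>u),\qquad\Gamma(u)=\nu(\pi(u))\in[0,\infty].$$

Then $\Gamma$ is nonincreasing, and

$$\mathbb E\max_kA(X_k)=\int_0^\infty(1-e^{-\Gamma(u)})\,du.$$

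Let $u_1=\inf\{u\ge0:\Gamma(u)\le\ln5\}$ and $u_2=\inf\{u\ge0:\Gamma(u)\le0.46\}$, and put $h=u_2-u_1$. Split $S_t$ into $S_t^1,S_t^2,S_t^3$ according to whether $A_t$ lies in $[0,u_1)$, $[u_1,u_2)$ or $[u_2,\infty)$. For $t\in I_i$, inequality (3) gives

$$\alpha_i\le q(S_t^c)+q(S_t^1)+\phi_t+Kp(S_t^3),\qquad\phi_t=\min\{q(S_t^2),\,1-e^{-\nu(p(S_t^2))}\}. \tag{6}$$

Three of these terms integrate directly:

$$\int q(S_t^c)\,dt=\mathbb E_qN,\qquad\int q(S_t^1)\,dt\le u_1,\qquad\int Kp(S_t^3)\,dt=\int_{u_2}^\infty K\pi\le\int_{u_2}^\infty\Gamma. \tag{7}$$

**Step 3: The middle term.** We claim that

$$\int\phi_t\,dt\le\tfrac14\mathbb E_qN+\int_{u_1}^{u_2}(0.24+0.47\,\Gamma(u))\,du. \tag{8}$$

This is trivial if $h=0$, so assume $h>0$. For $t<u_1$ the set $S_t^2$ is empty. For $t\ge u_1$, put $j=j(t)=\lfloor(t-u_1)/h\rfloor$. Bounding the minimum by a weighted sum gives

$$\phi_t\le\tfrac j4\,q(S_t^2)+(1-\tfrac j4)_+\big(1-e^{-\nu(p(S_t^2))}\big)\le\tfrac j4\,q(S_t^2)+0.47\,\nu(p(S_t^2))+C_j,$$

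where $C_j=\sup_{v\ge0}[(1-j/4)_+(1-e^{-v})-0.47v]$. We integrate the three terms in turn.

First, $t\le A_t+N$ implies

$$\int j(t)\,q(S_t^2)\,dt\le\mathbb E_q\int_0^h\Big\lfloor\frac{u+N}h\Big\rfloor du=\mathbb E_qN.$$

Second, for each integer $n\ge1$, the integral $\int p(S_t^2)^n\,dt$ is the expected time during which $n$ independent samples from $p$ all lie in $S_t^2$. This time is at most the smallest of their individual occupation times, each of which has the form $\min\{(A-u_1)_+,h\}$. Thus

$$\int p(S_t^2)^n\,dt\le\int_{u_1}^{u_2}\pi(u)^n\,du.$$

Summing with coefficients $K/n$ gives $\int\nu(p(S_t^2))\,dt\le\int_{u_1}^{u_2}\Gamma$.

Third, $C_j=0$ for $j\ge3$. For $j\le2$, we have $C_j=s-0.47-0.47\ln(s/0.47)$ with $s=1-j/4$. Hence $C_0<0.176$, $C_1<0.061$ and $C_2<0.001$. Each value of $j$ occupies time at most $h$, so these terms contribute less than $0.24h$. This proves (8).

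**Step 4: Conclusion.** Combining (6)–(8),

$$\sum_iw_i\alpha_i\le\tfrac54\mathbb E_qN+\int_0^{u_1}1\,du+\int_{u_1}^{u_2}(0.24+0.47\,\Gamma)\,du+\int_{u_2}^\infty\Gamma\,du.$$

The function $f(v)=\frac54(1-e^{-v})$ is increasing and concave, with $f(0)=0$, $f(0.46)>0.4608$ and $f(\ln5)=1$. Therefore:

- $1\le f(v)$ for $v\ge\ln5$.
- $0.24+0.47v\le f(v)$ on $[0.46,\ln5]$, since the left side is $0.4562$ at one endpoint and less than $0.997$ at the other.
- $v\le f(v)$ on $[0,0.46]$.

Each integrand is thus at most $f(\Gamma(u))$, which proves (5). □

## C PROOF OF THEOREM 2

We may assume full support. Otherwise, approximate $(p,q)$ by full-support laws and take a convergent subsequence of verifiers. The bounds are continuous in $(p,q)$. Definition 2 also passes to the limit, because it is the identity

$$P(\tau=j,Y=y)\,q(y^{j+1})=P(\tau=j,Y^{j+1}=y^{j+1})\,q(y).$$

### C.1 THE STOPPED PROCESS

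**Lemma 5** (The construction is well defined). *The maximizing kernels in Algorithm 1 exist. Almost surely, a sample that is live after step $i$ has $G_i=M_i$.*

*Proof.* We use induction on $i$. Initially $G_0=M_0$, and (ii) holds by Jensen's inequality. Given $X^{i-1}$, the variables $G_0,\dots,G_{i-1}$ are independent of the later tokens. The choice $G_i=M_{i-1}$ on live samples is therefore feasible.

A kernel is a finite tuple of probability measures on $[0,H]$, so the set of kernels is weakly compact. Condition (i) can be tested against continuous functions of $G_i$ for each prefix $X^{i-1}$. Hence (i) and (ii) are closed conditions. The objective is continuous, so a maximizer exists.

Suppose that, with positive probability, a live sample draws $G_i\notin B_i$ with $G_i\ne M_i$. Since $B_i$ is closed, this happens with positive probability with $G_i$ in some compact interval $J$ disjoint from $B_i$.

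On the event that the sample is live and $G_i\in J$, draw a sign $\xi$ with conditional mean $\epsilon(M_i-G_i)$, for a small $\epsilon>0$. Conditioning on this event throughout, replace $G_i$ by

$$G_i'=\mathbb E[M_i\mid X^{i-1},G_i,\xi]=G_i+\epsilon\,\xi\operatorname{Var}(M_i\mid X^{i-1},G_i).$$

This defines another kernel, and (i) holds by the tower property. The second moment strictly increases. The potential changes by at most $\epsilon H^2$, and only within distance $\epsilon H^2$ of $J$. Constraint (ii) has uniform slack near $J$, so it still holds for small $\epsilon$. This contradicts maximality. □

We record the consequences. By (i) and Lemma 5, $G_i$ has conditional mean $G_{i-1}$ given $X^{i-1},G_0,\dots,G_{i-1}$. Hence

$$r(X^i)/p(X^i)=\mathbb E[G_i\mid X^i]. \tag{9}$$

The potentials $\Pi_{G_i}$ increase with $i$, and so do the sets $B_i$. A sample is therefore frozen by step $i$ exactly when $G_i\in B_i$. Given that it freezes at step $f$ with value $g$, the sequence $g,M_f,M_{f+1},\dots$ is a martingale. In particular, $\mathbb E[M_i\mid G_i]=G_i$.

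Now fix $i$ and put $\Delta=(\delta_i-d)_+$. Let $\mu$ be the law of $Z$, and let $\mu_i$ be the law of $G_i$ restricted to $B_i$. Define

$$D_g(z)=\mathbb E[(z-M_i)_+\mid G_i=g]-(z-g)_+=\mathbb E[(M_i-z)_+\mid G_i=g]-(g-z)_+\ \ge0.$$

**Lemma 6** (Frozen mass and its displacement). *We have $\mu_i\le\mu$, and $\int D_g(z)\,\mu_i(dg)\le\Delta$ for every $z$.*

*Proof.* At $z\in B_i$, the convex function $\Pi_{G_i}$ touches the differentiable function $\Pi_Z+d$ from below. Their derivatives agree there, so

$$P(G_i<z)=P(G_i\le z)=P(Z\le z).$$

Let $J$ be a compact interval meeting $B_i$, and let $z_1,z_2$ be the least and greatest points of $J\cap B_i$. Then

$$\mu_i(J)\le P(z_1\le G_i\le z_2)=\mu([z_1,z_2])\le\mu(J).$$

Domination extends from intervals to open sets, and then to Borel sets.

Next, $D(z):=\int D_g(z)\,\mu_i(dg)$ equals $\Pi_{M_i}(z)-\Pi_{G_i}(z)$. By (4), $D\le\delta_i-d$ on $B_i$. Each $D_g$ is convex on either side of $g$, so $D$ is convex on each component of $\mathbb R\setminus B_i$. It is also continuous and vanishes outside $[0,H]$. Hence $D\le\Delta$ everywhere. □

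The density of $\mu$ on $(0,K)$ is $\lambda^2$, where

$$\lambda(z)=\frac{(z/K)^{-\gamma}}{\sqrt{K(K-1)}},\qquad\gamma=\frac{K-2}{2(K-1)}\in[0,\tfrac12).$$

The function $\lambda$ is convex, $1/\lambda$ is concave and nondecreasing, and $\int_0^K\lambda=\sqrt2\,c_K$. Put $Q_g=\int_0^K\lambda(z)D_g(z)\,dz$. Lemma 6 gives

$$\int\frac{\mu_i(dg)}{\lambda(g)}\le\sqrt2\,c_K,\qquad\int Q_g\,\mu_i(dg)\le\sqrt2\,c_K\Delta,\qquad\int D_g(K)\,\mu_i(dg)\le\Delta. \tag{10}$$

### C.2 PROOF OF PART (a)

For every $T\subseteq\mathcal V^L$ and every $z$,

$$r(T)=\mathbb E[G_L;X\in T]\ge zp(T)-\Pi_{G_L}(z)\ge zp(T)-\Pi_Z(z)-d.$$

Optimizing over $z$ gives $r(T)\ge p(T)^K-d$. By Fact 1, $\tilde X$ is one of the drafts except with probability at most $d$. Using Fact 2 in the last step of the algorithm, together with (9) and Jensen's inequality,

$$\varepsilon_i\le d+\mathbb E(G_i-M_i)_+=d+\int D_g(g)\,\mu_i(dg). \tag{11}$$

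Condition on a frozen value $G_i=g\in(0,K)$, and let $W=\min\{M_i,K\}$. Then $\mathbb EW\le g$ and $\mathbb E|W-g|=2D_g(g)-D_g(K)$. Put

$$\Lambda=\int_g^W(W-z)\lambda(z)\,dz=\int_0^g(z-W)_+\lambda(z)\,dz+\int_g^K(W-z)_+\lambda(z)\,dz.$$

The second expression shows that $\mathbb E\Lambda\le Q_g$. Convexity of $\lambda$ gives

$$\Lambda=(W-g)^2\int_0^1(1-t)\lambda(g+t(W-g))\,dt\ge\tfrac12(W-g)^2\,\lambda\Big(\frac{2g+W}3\Big).$$

By Cauchy–Schwarz, and because $1/\lambda$ is concave and nondecreasing,

$$(\mathbb E|W-g|)^2\le2\,\mathbb E\Lambda\cdot\mathbb E\frac1{\lambda((2g+W)/3)}\le\frac{2Q_g}{\lambda(g)}.$$

Thus $2D_g(g)\le D_g(K)+\sqrt{2Q_g/\lambda(g)}$. Integrating, and using Cauchy–Schwarz and (10),

$$2\int D_g(g)\,\mu_i(dg)\le\Delta+2c_K\sqrt\Delta.$$

Substituting into (11) proves (a). □

### C.3 PROOF OF PART (b)

Take $d=0$, so that $\tilde X$ is always a draft, and use Fact 3. The resulting verifier is modification-free. For $j\le i$, equation (9) gives $r(X^j)/q(X^j)=\mathbb E[G_j/M_j\mid X^i]$. Therefore

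$$\varepsilon_i\le\mathbb E\Big[M_i\Big(1-\min_{0\le j\le i}G_j/M_j\Big)\Big].$$

Live samples contribute zero. For a sample frozen at step $f\le i$ with value $g$, the minimum equals $g/M^*$, where $M^*=\max\{g,M_f,\dots,M_i\}$. Conditional on $G_i=g$, its contribution is

$$\ell(g)=\int_g^\infty\frac g{z^2}\,\mathbb E[M_i;M^*>z]\,dz.$$

For $z\ge g$ and $\zeta<z$, we have

$$\mathbb E[M_i;M^*>z]\le\frac z{z-\zeta}\,\mathbb E(M_i-\zeta)_+=\frac z{z-\zeta}\big[(g-\zeta)_++D_g(\zeta)\big].$$

For $\zeta\ge0$, this follows from Doob's inequality $zP(M^*>z)\le\mathbb E[M_i;M^*>z]$. For $\zeta<0$, the right side is at least $g$ and the left side is at most $g$.

Fix any $\delta>\delta_i$. Put $s=\sqrt{2\delta}/\lambda(g)$ and choose $\zeta=\min\{z-s,K\}$. The resulting bound on $\ell(g)$ has three parts.

- The term $(g-\zeta)_+$ contributes at most $\int_g^{g+s}(g+s-z)/s\,dz=s/2$.
- On $z\le K+s$, the term $D_g(\zeta)$ contributes at most $Q_g/\sqrt{2\delta}$. Indeed, $D_g(\zeta)=0$ for $\zeta\le0$, and for $\zeta>0$ we have $g/z\le\min\{1,g/\zeta\}\le(g/\zeta)^\gamma=\lambda(\zeta)/\lambda(g)$.
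- The range $z>K+s$ contributes $D_g(K)\frac gK\ln(1+K/s)$, which is at most $D_g(K)\ln(1+g/s)$ by concavity. Moreover, $g/s\le K\lambda(K)/\sqrt{2\delta}\le\delta^{-1/2}$.

Integrating against $\mu_i$ and using (10) gives

$$\varepsilon_i\le c_K\sqrt\delta+c_K\sqrt\delta+\delta\ln(1+\delta^{-1/2}).$$

Letting $\delta\downarrow\delta_i$ completes the proof. □

## D PROOFS OF THEOREMS 3(a) AND 4

**The instance.** Fix $0<b\le1$ and integers $m,\ell\ge1$. Under $p$, let $U$ be uniform on $[0,1]$ and let $\xi$ be an independent fair sign. Put $V=U^{K/2}$. Under $q$, give $(V,\xi)$ the density

$$v+\xi\min\{b,v\},\qquad 0\le v\le1,\quad\xi=\pm1.$$

The tokens are the first $m$ binary digits of $U$, then $\xi$, and then $\ell-1$ independent bits that are fair under both laws. Thus $L=m+\ell$.

**Lemma 7** (Each depth alone is easy). *We have $\delta_i=0$ for $i\le m$, and $\delta_i\le b^2/c_K^2$ for $i>m$.*

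*Proof.* Under $q$, the variable $U$ is distributed as the maximum of $K$ uniforms. This gives the first claim.

By (4), the final fair bits do not change $\delta_i$. It therefore suffices to bound $p(T)^K-q(T)$ for events $T$ determined by $(V,\xi)$. For each sign, the likelihood ratio is nondecreasing in $U$. We may thus take

$$T=\{V\le s,\ \xi=-1\}\cup\{V\le t,\ \xi=1\}.$$

We may also take $s\ge b$, since $q(V\le b,\xi=-1)=0$. Using $\int_0^t\min\{b,v\}\,dv\ge bt-b^2/2$, we get

$$q(T)\ge\tfrac12(s^2+t^2)-b(s-t).$$

With $\kappa=2/K\le1$, we also have

$$p(T)^K=\Big(\frac{s^\kappa+t^\kappa}2\Big)^{2/\kappa}\le st+\frac\kappa4(s-t)^2.$$

By homogeneity and continuity, this inequality reduces to $(\cosh\kappa y)^{2/\kappa}\le1+\kappa\sinh^2y$ for $y\ge0$. The two sides agree at $y=0$. Comparing logarithmic derivatives reduces it further to

$$\sinh\kappa y\le\kappa\sinh y\,\cosh((1-\kappa)y),$$

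which follows from the convexity of $\sinh$ on $[0,\infty)$.

Subtracting the two bounds,

$$p(T)^K-q(T)\le b(s-t)-\frac{c_K^2}4(s-t)^2\le\frac{b^2}{c_K^2}.\qquad\square$$

**Lemma 8** (The depths conflict). *Put $\beta=b-b^2/2$. For every verifier, every $1\le j\le m$ and every $t\ge0$,*

$$\varepsilon_j+t\,\varepsilon_{m+1}\ge t\beta-\frac{t^2}2-K2^{-j-1}.$$

*Proof.* Let $A=V+t\xi/2$. Define $\hat A$ in the same way after rounding $U$ down to $j$ binary digits. Then $A-K2^{-j-1}\le\hat A\le A$. Every verifier satisfies

$$\hat A(Y)\le\max_k\hat A(X_k)+\mathbf 1\{\tau<j\}+t\,\mathbf 1\{\tau<m+1\}. \tag{12}$$

Direct integration gives $\mathbb E_qA=2/3+t\beta$.

Let $F$ be the distribution function of the uniform law on $[0,1]$. The arithmetic–geometric mean inequality gives

$$p(A\le a)^K=\Big(\frac{F(a+t/2)^{2/K}+F(a-t/2)^{2/K}}2\Big)^K\ge F(a+t/2)\,F(a-t/2).$$

Hence, for independent uniforms $U_1,U_2$,

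$$\mathbb E\max_k\hat A(X_k)\le\mathbb E\max\{U_1+t/2,\,U_2-t/2\}=\tfrac12+\tfrac12\mathbb E|U_1-U_2+t|\le\tfrac23+\tfrac{t^2}2.$$

The last step holds because $t\mapsto\mathbb E|U_1-U_2+t|$ is even, equals $1/3$ at zero, and has second derivative at most $2$. Taking expectations in (12) proves the lemma. □

**Proof of Theorem 3(a).** Take $\ell=1$ and $b=c_K\sqrt\delta\le1$. Lemma 7 gives $\delta_{L-1}=0$ and $\delta_L\le\delta$. Applying Lemma 8 with $j=m$ and $t=(\beta-\varepsilon_L)_+$ gives

$$\varepsilon_L+\sqrt{2\varepsilon_{L-1}+K2^{-m}}\ge\beta=c_K\sqrt\delta-(1-1/K)\delta.$$

It remains to choose $m$ with $\sqrt{K2^{-m}}\le\delta/K$. □

**Proof of Theorem 4(a).** We may assume $\eta\le1$. For $d>0$ we have $\sqrt{(\delta_i-d)_+}\le\delta_i/(2\sqrt d)$. Averaging Theorem 2(a) over the depths gives

$$1-\frac{\mathbb E[\tau]}L\le d+\frac{c_K\eta}{2\sqrt d}+\frac\eta2.$$

Take $d=\frac12\eta^{2/3}$. Since $c_K\le\sqrt2$, the right side is at most $\frac32\eta^{2/3}+\frac\eta2\le2\eta^{2/3}$. □

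**Proof of Theorem 4(b).** Take $b=(2\eta)^{1/3}\le0.126$ and $\ell=\lfloor bm/2\rfloor$. By Lemma 7 and $c_K\ge1$, the average of the $\delta_i$ is at most $b^3/2=\eta$.

Sum Lemma 8 over $j=1,\dots,m$ with $t=\ell/m$. Since $\varepsilon_i\ge\varepsilon_{m+1}$ for $i>m$, every verifier satisfies

$$L-\mathbb E[\tau]\ge m\,(t\beta-t^2/2)-K/2.$$

As $m\to\infty$, the right side divided by $L$ tends to

$$\frac{3b^2}8\cdot\frac{1-2b/3}{1+b/2}>0.51\,\eta^{2/3}.$$

A sufficiently large $m$ proves the claim. □

## E PROOF OF THEOREM 3(b)

**An extremal martingale.** Stop a simple random walk when it first falls $a$ below its running maximum, where $a$ is a positive integer. Its final maximum is geometric, with mean $a$ and variance $a(a+1)$. Its final position is that maximum minus $a$.

Take $a$ large, truncate at a large time $n$, and rescale. By dominated convergence, for any $\epsilon>0$ we obtain a martingale $W_0=0,W_1,\dots,W_n$, driven by fair signs, such that

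$$\mathbb EW_n^2=1,\qquad\mathbb EW^*\ge1-\epsilon,\qquad W^*=\max_jW_j.$$

**The instance.** Choose $z_0>0$ with $\int_{z_0}^K\lambda\ge(1-\epsilon)\sqrt2\,c_K$. Under $p$, let $U$ be uniform and independent of the signs. Put $Z=KU^{K-1}$ and $\sigma=\mathbf 1\{Z\ge z_0\}/\lambda(Z)$.

Give $q$ the density $Z+b\sigma W_n$ relative to $p$. This is a probability density for small $b>0$. The tokens are the first $m$ digits of $U$, followed by the $n$ signs. As before, $\delta_m=0$. Constants in $O(\cdot)$ below do not depend on $b$ or $m$.

**The last depth alone.** The function $\psi(y)=\mathbb E(y-W_n)_+-y_+$ is nonnegative, Lipschitz and compactly supported. Its integral is $\mathbb EW_n^2/2=1/2$. By (4) and Jensen's inequality,

$$\delta_L\le\sup_x\int_{z_0}^Kb\,\lambda(z)\,\psi\Big(\frac{\lambda(z)(x-z)}b\Big)dz\le\frac{b^2}2+O(b^3).$$

For the last step, only $|z-x|=O(b)$ contributes. On that range $\lambda(z)=\lambda(x)(1+O(b))$ uniformly, where $\lambda$ is extended to $(0,\infty)$ by its formula.

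**Both depths together.** Consider a modification-free verifier with $\varepsilon_m=0$. Its prefix $Y^m$ is a draft prefix, so it is lexicographically at most the largest draft prefix. It also has the same law as that largest prefix. The two are therefore equal almost surely.

Let $\bar u$ be the right endpoint of the dyadic interval specified by $y^m$. For $i\ge m$, a union bound over the accepted draft gives

$$P(Y^i=y^i,\ \tau\ge i)\le Kp(y^i)\,\bar u^{K-1}.$$

By (2), and because the events $\{\tau\ge i\}$ decrease with $i$,

$$P(\tau=L\mid Y)\le\min\Big\{1,\ \min_{m\le i\le L}\frac{K\bar u^{K-1}}{M_i}\Big\},$$

where $M_i$ is evaluated along $Y$.

As $m\to\infty$, we have $K\bar u^{K-1}\to Z$ and $M_{m+j}\to Z+b\sigma W_j$ almost surely. By bounded convergence, the resulting lower bound on $\varepsilon_L$ tends to

$$\mathbb E\Big[(Z+b\sigma W_n)\,\frac{b\sigma W^*}{Z+b\sigma W^*}\Big]\ge b\,\mathbb E\sigma\,\mathbb EW^*-O(b^2)\ge(1-\epsilon)^2\sqrt2\,c_Kb-O(b^2).$$

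Choose $\epsilon$ so that $2(1-\epsilon)^3c_K>c$, and set $b=(1-\epsilon)\sqrt{2\delta}$. For all small $\delta$, and then large $m$, we obtain $\delta_L\le\delta$ and $\varepsilon_L\ge c\sqrt\delta$. □

## F PROOF OF REMARK 2

**Off-path information is needed for Theorem 2.** An on-path rule chooses its accepted prefix using only the drafts and the next-token distributions at their prefixes. Suppose such a rule is valid on all instances and accepts fully whenever $\delta_L=0$.

We use the classical nontransitive dice $A=(2,4,9)$, $B=(1,6,8)$ and $C=(3,5,7)$. Let $K=L=2$, and let $p$ be uniform on $\{1,2,3\}^2$. A triple $(R_1,R_2,R_3)$ of these dice defines the target

$$q(i,j)=\frac{2R_i(j)-1}{81},$$

whose first token is uniform.

For $(A,B,C)$ and $(A,C,B)$, the target is the law of the draft with the larger face $R_i(j)$. Hence $\delta_2=0$, and full acceptance forces the rule to return that draft.

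Now run the rule on $(A,B,B)$. Whenever some draft starts with $1$, the rule sees exactly what it would see in one of the first two instances. Since $A$ beats $B$ with probability $5/9$, its first token is $1$ with probability at least

$$\frac19+\frac49\cdot\frac59=\frac{29}{81}>\frac13.$$

This contradicts validity.

**Modification is needed for Theorem 1(a).** Let $p(11)=q(11)=\eta$ and $p(00)=q(10)=1-\eta$. Then $\alpha_2=\eta$. The first target token is deterministic, so (2) implies that a modification-free verifier has $P(\tau\ge1\mid Y)\le K\eta$. Therefore $P(\tau\ge2)\le K\eta^2$, and the ratio to $\alpha_2$ tends to zero with $\eta$. □
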